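\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem*{known}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Which Investors Have a Universal Bonus Plan?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textsc{Abstract}:
\begin{quote}
A decision maker (DM) divides a fixed bonus among two or more firms according to their realized returns. The firms choose long-only portfolios in a common market, which the DM does not know. We determine when one bonus plan has an equilibrium in every market and makes every equilibrium portfolio optimal for her. Her preference may be any continuous ordering of return distributions that strictly favors a sure increase. Such a plan exists if and only if she maximizes expected utility and either (a) her utility is bounded, or (b) returns are positive, her utility is concave, and her gain from doubling the return is bounded. For positive returns, logarithmic utility is the only scale-invariant preference that qualifies. For every other constant relative risk aversion, including risk neutrality, the best guarantee of a continuous plan in markets with $n$ assets is exactly $1/n$ of the optimal certainty equivalent with three or more firms, and lies between $1/(n+1)$ and $1/n$ with two.
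\end{quote}

\noindent\emph{Journal of Economic Literature} classification numbers: C72, D47, D81, G11, G23.

\medskip
\noindent Keywords: Bonus plans; Implementation; Expected utility; Growth-optimal portfolio.

\section{Introduction}

An investor hires investment firms because they know the market and she does not. For the same reason, she needs a rule for rewarding them that does not depend on the market. \citet{LL15} study this problem when a decision maker (DM) splits a fixed bonus among the firms as a function of their realized returns. Their DM maximizes expected return, and their answer is negative: with two firms, no non-constant plan has an optimal equilibrium in every market.

They leave two problems open. The first is to treat a DM who cares about risk and, in general, a DM with an arbitrary preference relation. The second concerns three or more firms, where a plan can sustain the optimal profile simply by ignoring lone deviators, so that a stronger requirement is needed.

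This paper characterizes the preferences that a single plan can serve in all markets, for every number $k\ge 2$ of firms. We use the standard requirement of full implementation: in each market an equilibrium exists, and in each equilibrium every firm holds a portfolio that is best for the DM. We assume that the preference is a continuous ordering of return distributions, and that adding a positive constant to a return improves it. We assume no regularity of the plan.

Theorem \ref{thm:main} shows that the DM must be an expected-utility maximizer, and that exactly two kinds of utility $u$ are possible. Either $u$ is bounded, or returns are positive, $u$ is concave, and
\[
\sup_{x>0}\,[u(2x)-u(x)]<\infty .
\]
One plan serves both kinds. It pays according to the pairwise differences between the utilities of the firms' returns, capped at a level that does not depend on the market. With two firms and continuous plans, the same characterization holds under the weaker requirement of Lagziel and Lehrer (Theorem \ref{thm:weak}).

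Three consequences follow. First, no plan implements a mean--variance objective, or any other preference in our class that violates the independence axiom. Second, if returns can be arbitrary real numbers, no risk-averse or risk-neutral DM can be served, however many firms compete. Third, if returns are positive, exactly one scale-invariant preference can be served, namely logarithmic utility. This utility is unbounded in both directions, so the familiar conflict between a bounded bonus and an unbounded objective does not by itself settle the question.

We also measure what is lost when the characterization fails. Suppose that returns are positive and that the DM has constant relative risk aversion $\gamma\neq1$. The case $\gamma=0$ is the expected-return objective. With $n$ assets and at least three firms, the largest fraction of the optimal certainty equivalent that a continuous plan can guarantee is exactly $1/n$ (Theorem \ref{thm:approx}). This is the guarantee of a portfolio that gives all assets equal weight.

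\subsection{Related literature}

The closest work is \citet{LL15}, from which we take the model, the linear bonus plan, and the use of rare extreme outcomes against a bounded bonus. The subsequent article \citet{LL18} allows the investor a subjective utility and proves that optimal reward schemes exist under general conditions. For a bounded utility our plan is just the linear plan applied to utilities, and we claim no novelty for that case. Our main contribution is the necessary and sufficient condition over all preferences, which to our knowledge is new.

The competitive role of the logarithm is due to \citet{BC80,BC88}. They show that the log-optimal portfolio, combined when necessary with a fair randomization, solves a large class of two-player games whose payoff depends on the ratio of the returns. The example in Section \ref{sec:example} is an instance of their result. They start from a game and find its solution. We start from a preference and ask whether any game implements it, and part (iii) of Corollary \ref{cor} can be read as a converse to their theorem.

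\citet{FY10} show how tail risks defeat performance fees that are meant to separate skilled managers from unskilled ones. \citet{GISW07} derive manipulation-proof performance measures of the power-utility form, but those measures need not be paid out of a bounded pool. \citet{Carroll15} studies contracts for a single agent whose actions are partly unknown. Design within a specified market model is studied by \citet{NZ21}, for the risk-taking contest of \citet{SS13}, and by \citet{CT26}, for budget-balanced linear contracts among mean--variance managers. Our notion of implementation is that of \citet{Maskin99}, except that the firms send no messages.

Our derivation of expected utility borrows two ideas. One is that conditions expressed by expected payments survive the mixing of distributions, as in the theory of elicitation \citep{Gneiting11}. The other is to pass to the largest subrelation of a preference that satisfies independence \citep{CV09,CDO15} and to represent it by the theorem of \citet{DMO04}. The conclusion resembles that of \citet{BS11}, who show that transitive regret-based preferences have an expected-utility form. In their setting a pairwise comparison is assumed to represent the preference. In ours the bonus may rank two portfolios in the opposite order to the DM, as the example below shows.

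\subsection{Outline of the paper}

Section \ref{sec:example} illustrates how diversification lets a bounded bonus serve an unbounded utility. Section \ref{sec:model} sets out the model. Section \ref{sec:main} states the characterization and proves it in Subsections \ref{sub:plan}--\ref{sub:growth}. Subsection \ref{sub:weak} treats the weaker requirement for two firms, and Subsection \ref{sub:approx} treats approximate optimality. Section \ref{sec:conclusions} concludes.

\section{A motivating example: a $2$-firm proportional plan}\label{sec:example}

A DM with logarithmic utility employs two firms. When their gross returns are $r_1,r_2>0$, she gives Firm $i$ the share $r_i/(r_1+r_2)$ of the bonus. The market contains two assets,
\[
X_1=1,\qquad
X_2=\begin{cases}1.1,&\text{with probability }0.99,\\ \eps,&\text{with probability }0.01,\end{cases}
\]
where $\eps>0$ is very small.

Suppose first that each firm must pick a single asset. Against $X_1$, the asset $X_2$ earns an expected share above $0.99\cdot 1.1/2.1>1/2$. Hence both firms pick $X_2$, although $E[\log X_2]\to-\infty$ as $\eps\to0$. The bonus is too small to punish the crash.

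Now let the firms diversify. A firm that keeps some money in $X_1$ gives up little in ordinary times, and wins almost the whole bonus in a crash against a rival that holds only $X_2$. This incentive has exactly the right strength, in this market and in every other.

\begin{lemma}\label{lem:example}
In every market with finitely many states and assets and with positive returns, both firms obtain the log-optimal return in equilibrium, and an equilibrium exists.
\end{lemma}

\begin{proof}
Let $Y$ maximize $E[\log Y]$ over portfolios. The first-order condition gives $E[X/Y]\le1$ for every portfolio $X$. Since $4xy\le(x+y)^2$,
\[
E\left[\frac{X}{X+Y}\right]\le E\left[\frac{X+Y}{4Y}\right]\le\frac12,
\]
and the first inequality is strict unless $X=Y$. Thus $(Y,Y)$ is an equilibrium. Each firm can secure $1/2$ by holding $Y$, so both receive $1/2$ in any equilibrium. If one of them held $X\ne Y$, the other could obtain more by holding $Y$.
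\end{proof}

In the market above, the equilibrium weight on $X_2$ tends to $0.89$ as $\eps\to0$. The rest of the paper determines which other investors can be served in all markets.

\section{The model}\label{sec:model}

Returns lie in an interval $I$, which is either $\R$ or $(0,\infty)$. The first case is that of \citet{LL15}, and the second describes gross returns under limited liability.

A \emph{market} is a finite list $A=(X_1,\dots,X_n)$ of $I$-valued random variables, called \emph{assets}, on a finite probability space whose states all have positive probability. A \emph{portfolio} is a convex combination $\sum_j q_jX_j$. We identify a portfolio with its return unless the weights are needed.

There are $k\ge2$ firms. A \emph{bonus plan} is a function $f:I^k\to[0,1]^k$ with $\sum_i f_i\equiv1$. Given a market, each Firm $i$ chooses a portfolio $\sigma_i$ and receives $E[f_i(\sigma_1,\dots,\sigma_k)]$. A profile $\sigma$ is an \emph{equilibrium} if
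\[
E[f_i(\sigma)]\ge E[f_i(X,\sigma_{-i})]\qquad\text{for every $i$ and every portfolio $X$.}
\]

The DM has a \emph{preference}, that is, a complete and transitive relation $\succsim$ on the Borel probability measures with compact support in $I$. Random variables are compared through their distributions. Write $\Delta(K)$ for the probability measures on $K$, with the topology of weak convergence. Every preference in this paper is assumed to satisfy two conditions.
\begin{itemize}
\item[(C)] For each compact interval $K\subset I$, the relation $\succsim$ is closed in $\Delta(K)\times\Delta(K)$.
\item[(M)] $X+c\succ X$ for every asset $X$ and every constant $c>0$.
\end{itemize}
These conditions hold for expected utility with a continuous and strictly increasing utility. They also hold for the mean--variance criterion and for the average of the worst $\alpha$-fraction of outcomes. A portfolio is \emph{best} if it is weakly preferred to all portfolios in the market. By (C), every market has a best portfolio.

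\begin{definition}
A bonus plan is \emph{fully universal} for $\succsim$ if every market has an equilibrium, and in every equilibrium of every market each firm holds a best portfolio.
\end{definition}

\begin{definition}
A bonus plan is \emph{weakly universal} for $\succsim$ if it is not constant and every market has some equilibrium in which each firm holds a best portfolio.
\end{definition}

The second definition extends the notion of a universal plan in \citet{LL15} to general preferences. As they observe, it has no force when $k\ge3$.

\section{Main results}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $k\ge2$, and let $\succsim$ satisfy {\rm(C)} and {\rm(M)}. A fully universal bonus plan for $\succsim$ exists if and only if $\succsim$ is represented by $E[u(\cdot)]$ for a continuous and strictly increasing $u:I\to\R$ that satisfies one of the following conditions:
\begin{itemize}
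\item[\rm(a)] $u$ is bounded;
\item[\rm(b)] $I=(0,\infty)$, $u$ is concave, and $\sup_{x>0}[u(2x)-u(x)]<\infty$.
\end{itemize}
\end{theorem}

Proposition \ref{prop:plan} proves sufficiency by construction. Propositions \ref{prop:EU} and \ref{prop:growth} prove necessity, using only markets with two assets.

\subsection{A capped linear bonus plan}\label{sub:plan}

Let $u$ be as in Theorem \ref{thm:main}. Put $C=\sup u-\inf u$ in case (a), and $C=2\sup_x[u(2x)-u(x)]$ in case (b). Let
\[
h(x,y)=\max\bigl\{-C,\ \min\{C,\ u(x)-u(y)\}\bigr\},
\]
and define the \emph{Capped Linear Plan} by
\[
f_i(r)=\frac1k+\frac{1}{k(k-1)C}\sum_{j\ne i}h(r_i,r_j).
\]
Since $h$ is antisymmetric and $|h|\le C$, the shares sum to $1$ and lie in $[0,2/k]$. The plan is continuous and symmetric, and each firm's share is non-decreasing in its own return.

\begin{proposition}\label{prop:plan}
In every market, the equilibria of the Capped Linear Plan are exactly the profiles of best portfolios.
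\end{proposition}

\begin{proof}
We first show that, for a best portfolio $Y$ and any portfolio $X$,
\begin{equation}\label{eq:key}
E[h(X,Y)]\le0,\quad\text{with equality only if $X$ is best.}
\end{equation}
In case (a) we have $h(x,y)=u(x)-u(y)$, so \eqref{eq:key} is immediate. In case (b), set
\[
\ell(x,y)=2\left[u\left(\frac{x+y}{2}\right)-u(y)\right].
\]
Concavity gives $\ell(x,y)\ge u(x)-u(y)$. Since $x>0$, also $\ell(x,y)>2[u(y/2)-u(y)]\ge-C$. Hence $h\le\ell$. The midpoint $(X+Y)/2$ is a portfolio, so
\[
E[h(X,Y)]\le E[\ell(X,Y)]\le0.
\]
If $E[h(X,Y)]=0$, then $h(X,Y)=\ell(X,Y)>-C$ in every state. This implies $h(X,Y)\le u(X)-u(Y)$ in every state. Thus $E[u(X)]\ge E[u(Y)]$, which proves \eqref{eq:key}.

By \eqref{eq:key} and antisymmetry, a profile of best portfolios gives each firm $1/k$, and no deviation gives more. Conversely, let $\sigma$ be any profile and let $Y$ be best. The firms' gains from deviating separately to $Y$ add up to
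\begin{equation}\label{eq:sum}
\sum_{i=1}^k E\bigl[f_i(Y,\sigma_{-i})-f_i(\sigma)\bigr]=\frac1{kC}\sum_{j=1}^kE[h(Y,\sigma_j)].
\end{equation}
By \eqref{eq:key}, the right-hand side is non-negative, and it is positive unless every $\sigma_j$ is best. In equilibrium the left-hand side is at most $0$.
\end{proof}

\begin{remark}
Averaging \eqref{eq:sum} over a distribution of profiles shows that randomization creates no bad equilibria. In every mixed, correlated or coarse correlated equilibrium, all firms hold best portfolios almost surely. The proof also applies on infinite probability spaces, provided that $E|u(X_j)|<\infty$ for each asset.
\end{remark}

\subsection{Universality forces expected utility}\label{sub:EU}

Fix a plan $f$. When all other firms return $y$, the gain of Firm $i$ from returning $x$ instead of $y$ is
\[
g_i(x,y)=f_i(y,\dots,y,x,y,\dots,y)-f_i(y,\dots,y),
\]
with $x$ in coordinate $i$. Thus $|g_i|\le1$ and $g_i(y,y)=0$.

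A \emph{pair} is a two-asset market $(Y,X)$. Its portfolios are $Z_t=Y+t(X-Y)$ for $t\in[0,1]$, and $t$ is a \emph{best weight} if $Z_t$ is best. The pair is \emph{stable} if $(Y,\dots,Y)$ is an equilibrium, that is, if
\[
E[g_i(Z_t,Y)]\le0\qquad\text{for all $i$ and all }t\in[0,1].
\]
A fully universal plan has the following two properties, and the necessity proof uses no others.
\begin{itemize}
\item[(S1)] If $0$ is the only best weight of $(Y,X)$, then $(Y,X)$ is stable.
\item[(S2)] If $(Y,X)$ is stable, then $Y\succsim X$.
\end{itemize}

The \emph{mixture} $\alpha(Y,X)\oplus(1-\alpha)(Y',X')$ is the pair in which nature draws both returns from the first pair with probability $\alpha$, and from the second otherwise. Expected gains are linear in $\alpha$, so a mixture of stable pairs is stable. Every pair of the form $(W,W)$ is stable.

Property (S1) says nothing about ties. The next lemma removes them.

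\begin{lemma}\label{lem:ties}
For every pair $(Y,X)$ there are numbers $a_m,b_m\to0$ and weights $t_m\to t^*$ such that the returns $Z^m_t=Z_t+a_m+b_mt$, $t\in[0,1]$, take values in $I$ and satisfy
\[
Z^m_{t_m}\succ Z^m_t\qquad\text{for all }t\ne t_m.
\]
Consequently, $t^*$ is a best weight, and under {\rm(S1)} every pair $(Z^m_{t_m},Z^m_t)$ is stable.
\end{lemma}

\begin{proof}
Let $Z^*$ be a best portfolio. Choose $\delta>0$ such that $Z_t+c$ takes values in $I$ whenever $t\in[0,1]$ and $|c|\le\delta$. Define
\[
S=\{(t,c)\in[0,1]\times[-\delta,\delta]:\ Z_t+c\succsim Z^*\}.
\]
By (C), $S$ is compact. It contains a point with $c=0$, and by (M) it contains no point with $c<0$. Therefore
\[
a(b)=\min_{(t,c)\in S}(c-bt)
\]
satisfies $|a(b)|\le|b|$. The function $a$ is concave, so it is differentiable outside a countable set. At a point $b$ of differentiability, every minimizer has $t=-a'(b)$, so the minimizer is unique.

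If in addition $|b|\le\delta/2$, all points $(t,a(b)+bt)$ with $t\in[0,1]$ lie in $[0,1]\times[-\delta,\delta]$, and exactly one of them lies in $S$. The return at that point is strictly preferred to the returns at the others. Take such numbers $b_m\to0$, put $a_m=a(b_m)$ and $t_m=-a'(b_m)$, and pass to a subsequence along which $t_m$ converges. The last assertion follows from (C) and (S1).
\end{proof}

We shall twice use the following construction. Let $w$ be continuous and not concave on an interval. Then $w$ falls below one of its chords somewhere. Taking a maximal open subinterval on which it does so, we find $x<y$ such that $w$ lies strictly below the chord from $x$ to $y$ throughout $(x,y)$. Let $V_t$ equal $x+t(y-x)$ and $y-t(y-x)$ in two equally likely states. The $V_t$ are the portfolios of the pair $(V_0,V_1)$. The assets $V_0$ and $V_1$ have the same distribution, and
\begin{equation}\label{eq:valley}
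E[w(V_t)]<E[w(V_0)]=E[w(V_1)]\qquad\text{for }0<t<1.
\end{equation}
We call $(V_0,V_1)$ a \emph{valley} for $w$.

\begin{lemma}\label{lem:common}
Let $u$ and $w$ be continuous functions on an open interval $J$, with $u$ and $w-u$ non-decreasing. Suppose that, for every $J$-valued pair, each maximizer of $t\mapsto E[w(Z_t)]$ on $[0,1]$ also maximizes $t\mapsto E[u(Z_t)]$. Then $u=aw+b$ for constants $a\ge0$ and $b$.
\end{lemma}

\begin{proof}
For $x<y$ we have $0\le u(y)-u(x)\le w(y)-w(x)$. We may therefore assume that $w$ is not constant.

Suppose first that $w$ is concave. Then $w$ is locally Lipschitz, and hence so is $u$. Fix a point $y$ at which both are differentiable and $w'(y)>0$. Let $x$ be any point at which both are differentiable. Let $R_s$ equal $x+sw'(y)$ and $y-sw'(x)$ in two equally likely states. For small $\delta>0$, the returns $R_s$ with $|s|\le\delta$ are the portfolios of the $J$-valued pair $(R_{-\delta},R_\delta)$. The function $s\mapsto E[w(R_s)]$ is concave and has derivative $0$ at $s=0$. So $s=0$ maximizes it, and therefore maximizes $E[u(R_s)]$. Differentiating gives
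\[
u'(x)w'(y)=u'(y)w'(x).
\]
Thus $u'=aw'$ almost everywhere, with $a=u'(y)/w'(y)\ge0$, and the claim follows by integration.

Suppose next that $w$ is not concave, and let $(V_0,V_1)$ be a valley for $w$. By the hypothesis and \eqref{eq:valley},
\begin{equation}\label{eq:uvalley}
E[u(V_t)]\le E[u(V_1)]\qquad\text{for all }t.
\end{equation}
Take any $J$-valued pair $(Y,X)$ with $E[w(Y)]>E[w(X)]$. For $\alpha\in(0,1)$, let $t_\alpha$ maximize
\[
\alpha E[w(Z_t)]+(1-\alpha)E[w(V_t)].
\]
As $\alpha\to0$, each limit point of $t_\alpha$ maximizes $E[w(V_t)]$, so it is $0$ or $1$. Comparison with $t=0$ gives $E[w(Z_{t_\alpha})]\ge E[w(Y)]$, which excludes $1$. Hence $t_\alpha\to0$.

Apply the hypothesis to $\alpha(Y,X)\oplus(1-\alpha)(V_0,V_1)$ and compare $t_\alpha$ with $t=1$. By \eqref{eq:uvalley}, we get $E[u(Z_{t_\alpha})]\ge E[u(X)]$. In the limit, $E[u(Y)]\ge E[u(X)]$.

Thus, on the vector space of finitely supported signed measures $\nu$ on $J$ with total mass $0$, the inequality $\int w\,d\nu>0$ implies $\int u\,d\nu\ge0$. The first functional is non-zero, so the second is a non-negative multiple of it. Taking $\nu=\delta_x-\delta_y$ completes the proof.
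\end{proof}

We use the following published result.

\begin{known}[\citealp{DMO04}]
Let $K$ be a compact metric space, and let $\succsim^*$ be a reflexive, transitive and closed relation on $\Delta(K)$. Suppose that $\mu\succsim^*\nu$ implies $\alpha\mu+(1-\alpha)\lambda\succsim^*\alpha\nu+(1-\alpha)\lambda$ for all $\lambda\in\Delta(K)$ and $\alpha\in[0,1]$. Then there is a set $\U$ of continuous functions on $K$ such that $\mu\succsim^*\nu$ if and only if $\int u\,d\mu\ge\int u\,d\nu$ for all $u\in\U$.
\end{known}

\begin{proposition}\label{prop:EU}
If some plan satisfies {\rm(S1)} and {\rm(S2)}, then $\succsim$ is represented by $E[u(\cdot)]$ for a continuous and strictly increasing $u:I\to\R$.
\end{proposition}

\begin{proof}
Fix a compact interval $K$ with $[1,2]\subset K\subset I$, and let $J$ be its interior. On $\Delta(K)$, write $\mu\succsim^*\nu$ if
\[
\alpha\mu+(1-\alpha)\lambda\ \succsim\ \alpha\nu+(1-\alpha)\lambda\qquad\text{for all }\alpha\in[0,1],\ \lambda\in\Delta(K).
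\]
This relation is contained in $\succsim$. It is reflexive and transitive, and it is closed by (C). It is preserved by mixing, because two successive mixtures amount to a single one. Let $\U$ represent it as in the theorem above.

Let $(Y,X)$ be a stable $K$-valued pair. Its mixture with any pair $(W,W)$ is stable. So (S2) gives the displayed comparison between the distributions of $Y$ and $X$ for every finitely supported $\lambda$. By density and (C), the comparison holds for all $\lambda$. Hence
\begin{equation}\label{eq:core}
(Y,X)\text{ stable}\quad\Longrightarrow\quad E[u(Y)]\ge E[u(X)]\ \text{ for all }u\in\U.
\end{equation}
For constants $x<y$ in $K$, the pair $(y,x)$ is stable by (M) and (S1). So every $u\in\U$ is non-decreasing. By (M) we cannot have $x\succsim^*y$, so some $u_0\in\U$ is not constant.

Now take any $J$-valued pair and apply Lemma \ref{lem:ties}. For large $m$ the returns $Z^m_t$ are $K$-valued, and \eqref{eq:core} gives $E[u(Z^m_{t_m})]\ge E[u(Z^m_t)]$ for all $t$ and all $u\in\U$. In the limit, the single weight $t^*$ maximizes $E[u(Z_t)]$ for all $u\in\U$ at once.

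Fix $u\in\U$ and put $w=u+u_0$. In each $J$-valued pair, $E[u(Z_t)]$ and $E[u_0(Z_t)]$ have a common maximizer, so every maximizer of their sum maximizes both. By Lemma \ref{lem:common}, each of $u$ and $u_0$ is a non-negative multiple of $w$ plus a constant. This holds on $J$, and by continuity on $K$. The multiple is positive for $u_0$. Hence $u$ is a non-negative multiple of $u_0$ plus a constant, and $u_0$ alone represents $\succsim^*$.

If $u_0(x)=u_0(y)$ for some $x<y$, then $x\succsim^*y$, contrary to (M). So $u_0$ is strictly increasing. Each $\mu\in\Delta(K)$ is indifferent under $\succsim^*$, and therefore under $\succsim$, to the constant $u_0^{-1}(\int u_0\,d\mu)$. Constants are ranked by size, so $u_0$ represents $\succsim$ on $\Delta(K)$.

Finally, normalize $u_0(1)=0$ and $u_0(2)=1$. An expected-utility representation is unique up to a positive affine transformation. The functions obtained for different intervals $K$ therefore agree, and together they define $u$ on $I$.
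\end{proof}

\subsection{The admissible utility functions}\label{sub:growth}

So far we have not used the boundedness of the bonus. It now determines which utilities can occur.

\begin{proposition}\label{prop:growth}
Let $\succsim$ be represented by a continuous and strictly increasing utility $u$, and suppose that some plan satisfies {\rm(S1)} and {\rm(S2)}. If $u$ is concave, then {\rm(b)} holds. If $u$ is not concave, then {\rm(a)} holds.
\end{proposition}

\begin{proof}
It is convenient to describe a pair $(Y,X)$ by its joint distribution and to drop the normalization. For a finitely supported non-negative measure $\pi$ on points $(y,x)\in I^2$, define
\[
\varphi_\pi(t)=\int\bigl[u(y+t(x-y))-u(y)\bigr]\,d\pi,\qquad
\Gamma_i(\pi)=\int g_i(x,y)\,d\pi .
\]
Both are linear in $\pi$. For $0\le a<b\le1$, let $\pi[a,b]$ be the image of $\pi$ under the map $(y,x)\mapsto(y+a(x-y),\,y+b(x-y))$. Then
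\[
\varphi_{\pi[a,b]}(t)=\varphi_\pi(a+t(b-a))-\varphi_\pi(a).
\]
We use two facts.
\begin{itemize}
\item[(T1)] If $\varphi_\pi\le0$ on $[0,1]$, then $\Gamma_i(\pi)\le0$ for all $i$.
\item[(T2)] If $\varphi_\pi(1)>\varphi_\pi(a)$, then $\Gamma_i(\pi[a,s])>0$ for some $i$ and some $s\in(a,1]$.
\end{itemize}
For (T1), note that $\pi+\eps\delta_{(2,1)}$, once normalized, describes a pair whose only best weight is $0$. Apply (S1) and let $\eps\downarrow0$. For (T2), note that by (S2) the pair described by $\pi[a,1]$ is not stable.

\medskip\noindent\emph{The concave case.}
Apply (T2) to $\delta_{(1,2)}$ with $a=0$. This gives a Firm $i$ and a number $x_0\in(1,2]$ with $\beta=g_i(x_0,1)>0$. For any $x<y$ in $I$, put
\[
\pi=\delta_{(1,x_0)}+\tfrac{\beta}{2}\,\delta_{(y,x)}.
\]
Since $g_i\ge-1$, we have $\Gamma_i(\pi)\ge\beta/2>0$. By (T1), $\varphi_\pi$ is positive somewhere. It is concave and vanishes at $0$, so its right derivative at $0$ is positive. In terms of the one-sided derivatives of $u$, this reads
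\[
u'_-(y)\,(y-x)<B:=\frac{2}{\beta}\,u'_+(1)\,(x_0-1).
\]
The constant $B$ does not depend on $x$ or $y$. Since $u'_-(y)>0$, the inequality excludes $I=\R$. On $I=(0,\infty)$, letting $x\downarrow0$ gives
\[
u(2y)-u(y)\le y\,u'_-(y)\le B.
\]

\medskip\noindent\emph{The non-concave case.}
Let $\pi_0$ be the joint distribution of a valley for $u$, and write $\varphi_0=\varphi_{\pi_0}$. This function vanishes at $0$ and $1$ and is negative in between. We first construct measures $\pi_1,\pi_2,\dots$ and a Firm $i$ such that
\begin{equation}\label{eq:seq}
\Gamma_i(\pi_m)>0,\qquad \varphi_{\pi_m}\le0\ \text{on }[0,\tfrac13],\qquad \varphi_{\pi_m}\to\varphi_0\ \text{uniformly on }[0,1].
\end{equation}

For $\eps>0$ let $\mu_\eps=\pi_0+\eps\delta_{(1,2)}$, so that
\[
\varphi_{\mu_\eps}(t)=\varphi_0(t)+\eps[u(1+t)-u(1)].
\]
Let $a_\eps$ maximize this function on $[0,\frac12]$. Since $0$ is the only maximizer of $\varphi_0$ there, $a_\eps\to0$ as $\eps\to0$. Moreover, $\varphi_{\mu_\eps}(1)>\varphi_{\mu_\eps}(a_\eps)\ge0$. By (T2), there are $i_\eps$ and $s_\eps\in(a_\eps,1]$ with $\Gamma_{i_\eps}(\mu_\eps[a_\eps,s_\eps])>0$.

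By (T1), some $t_\eps\in(a_\eps,s_\eps]$ satisfies $\varphi_{\mu_\eps}(t_\eps)>\varphi_{\mu_\eps}(a_\eps)$. Then $t_\eps>\frac12$ and $\varphi_0(t_\eps)\ge-\eps[u(2)-u(1)]$. It follows that $t_\eps\to1$, and hence $s_\eps\to1$. Choose $\eps_m\to0$ along which $i_\eps$ is a constant $i$ and $a_\eps\le\frac16$. The measures $\pi_m=\mu_{\eps_m}[a_{\eps_m},s_{\eps_m}]$ satisfy \eqref{eq:seq}. For the middle property, note that $a_\eps+t(s_\eps-a_\eps)\le\frac12$ when $t\le\frac13$.

Suppose now that $u$ is unbounded. Put $p=\Gamma_i(\pi_1)/2$, and choose $x<y$ such that $p[u(y)-u(x)]>\varphi_{\pi_1}(1)$. The measure $\nu=\pi_1+p\,\delta_{(y,x)}$ satisfies
\[
\Gamma_i(\nu)>0,\qquad \varphi_\nu\le0\ \text{on }[0,\tfrac13],\qquad \varphi_\nu(1)<0.
\]
Thus $\varphi_\nu<0$ on some interval $[1-\eta,1]$ with $0<\eta<\frac12$. On $[\frac13,1-\eta]$, the function $\varphi_0$ is bounded above by a negative constant. We can therefore fix $N>0$ such that
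\[
\varphi_\nu+N\varphi_0<0\qquad\text{on }[\tfrac13,1].
\]
By \eqref{eq:seq}, for large $m$ we have $\varphi_{\nu+N\pi_m}\le0$ on all of $[0,1]$. But $\Gamma_i(\nu+N\pi_m)>0$, which contradicts (T1). Hence $u$ is bounded.
\end{proof}

This completes the proof of Theorem \ref{thm:main}.

\begin{remark}
The necessity proof never uses the identity $\sum_if_i\equiv1$. Allowing the DM to withhold part of the bonus, or to use any other bounded payments, does not enlarge the class of preferences.

Nor does it help to ask only that the firms' \emph{average} portfolio be best. An average weight of $0$ forces every firm's weight to be $0$, so (S1) and (S2) still hold. The Capped Linear Plan meets this alternative requirement in all markets when $u$ is concave. For the remaining bounded utilities, it meets it in markets with a unique best portfolio.
\end{remark}

Call the DM \emph{weakly risk averse} if $E[X]\succsim X$ for every asset $X$. When $I=(0,\infty)$, call her preference \emph{scale invariant} if $X\succsim Y$ is equivalent to $cX\succsim cY$ for all $c>0$.

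\begin{corollary}\label{cor}
Let $k\ge2$, and assume {\rm(C)} and {\rm(M)}.
\begin{itemize}
\item[\rm(i)] No criterion $E[X]-\lambda\operatorname{Var}(X)$ with $\lambda\ge0$ has a fully universal plan.
\item[\rm(ii)] If $I=\R$, no weakly risk-averse DM has a fully universal plan.
\item[\rm(iii)] If $I=(0,\infty)$, a scale-invariant preference has a fully universal plan if and only if it is represented by $E[\log X]$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) For $\lambda=0$ the utility is linear and satisfies neither (a) nor (b). For $\lambda>0$, take a non-constant $X$ whose value $c=E[X]-\lambda\operatorname{Var}(X)$ lies in $I$. The equal mixture of the distributions of $X$ and of the constant $c$ has value $c-\lambda(E[X]-c)^2/4<c$. So the criterion has no expected-utility representation.

(ii) The utility would be concave and strictly increasing on $\R$, and hence unbounded.

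(iii) The logarithm satisfies (b). Conversely, let $u$ be given by Theorem \ref{thm:main}. By scale invariance, $u(cx)=a(c)u(x)+b(c)$ with $a(c)>0$. In both cases (a) and (b), the positive function $D(x)=u(2x)-u(x)$ is bounded. Since $D(c^m)=a(c)^mD(1)$ for all integers $m$, we get $a(c)=1$. Thus $u(cx)-u(x)=u(c)-u(1)$ for all $c,x>0$. By continuity and monotonicity, $u$ is a positive affine transformation of the logarithm.
\end{proof}

\subsection{Weak universality with two firms}\label{sub:weak}

One might suspect that Theorem \ref{thm:main} is driven by the demand that \emph{all} equilibria be optimal. For two firms and continuous plans, it is not.

\begin{theorem}\label{thm:weak}
Let $k=2$, and let $\succsim$ satisfy {\rm(C)} and {\rm(M)}. A continuous weakly universal plan for $\succsim$ exists if and only if $\succsim$ is one of the preferences described in Theorem \ref{thm:main}.
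\end{theorem}

\begin{proof}
Sufficiency follows from Proposition \ref{prop:plan}. Let $f$ be continuous and weakly universal. Then $f$ satisfies (S1). Passing to the limit in Lemma \ref{lem:ties} gives the following property.
\begin{itemize}
\item[$(*)$] Every pair has a best weight $t^*$ such that $(Z_{t^*},Z_t)$ is stable for all $t$.
\end{itemize}
Define the antisymmetric function
\[
g(x,y)=f_1(x,y)-f_1(y,x)=g_1(x,y)+g_2(x,y).
\]

We claim that $g(a,b)>0$ for some $a>b$. For $a>b$ the constant pair $(a,b)$ is stable, so $g_1(b,a)\le0$ and $g_2(b,a)\le0$. If the claim fails, both always vanish. Then $f_1(x,y)=d(\max\{x,y\})$, where $d(x)=f_1(x,x)$, and $g_2=-g_1$. Every stable pair therefore satisfies
\begin{equation}\label{eq:d}
E\bigl[d(\max\{X,Y\})-d(Y)\bigr]=0.
\end{equation}
For constants $y<x$, apply $(*)$ to $\alpha(y,x)\oplus(1-\alpha)(2,1)$, and call the resulting weight $t_\alpha$. By (C), each limit point of $t_\alpha$ as $\alpha\to0$ is a best weight of $(2,1)$. So $t_\alpha\to0$. Equation \eqref{eq:d}, applied to the portfolios with weights $t_\alpha$ and $1$, gives $d(x)=d(y+t_\alpha(x-y))$. In the limit, $d(x)=d(y)$. So $f$ is constant, a contradiction. This proves the claim, and we fix such $a>b$.

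Consider the plan $\tilde f=\bigl(\frac{1+g}{2},\frac{1-g}{2}\bigr)$. Both of its gain functions equal $g/2$. Every pair that is stable for $f$ is thus stable for $\tilde f$, and $\tilde f$ satisfies (S1) and $(*)$. We show that it also satisfies (S2).

Suppose that $(Y,X)$ is stable for $\tilde f$ and that $X\succ Y$. Replace $X$ by the best portfolio with the smallest weight. The pair remains stable, and $1$ is now its only best weight. Apply $(*)$ to $\alpha(a,b)\oplus(1-\alpha)(Y,X)$. By (C), the resulting weights $t_\alpha$ tend to $1$ as $\alpha\to0$. A deviation from weight $t_\alpha$ to weight $0$ is not profitable, so
\[
\alpha\,g\bigl(a,\,a+t_\alpha(b-a)\bigr)+(1-\alpha)\,E\bigl[g\bigl(Y,\,Y+t_\alpha(X-Y)\bigr)\bigr]\le0.
\]
The first term is positive for small $\alpha>0$, by continuity. The second is non-negative, by antisymmetry and the stability of $(Y,X)$. This contradiction proves (S2). Propositions \ref{prop:EU} and \ref{prop:growth}, applied to $\tilde f$, complete the proof.
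\end{proof}

\subsection{Approximately optimal bonus plans}\label{sub:approx}

Let $I=(0,\infty)$. A DM with constant relative risk aversion $\gamma\ge0$ evaluates a return by its certainty equivalent
\[
c_\gamma(X)=\bigl(E[X^{1-\gamma}]\bigr)^{1/(1-\gamma)}\quad(\gamma\ne1),\qquad c_1(X)=\exp E[\log X].
\]
A plan \emph{guarantees} $\rho$ with $n$ assets if every $n$-asset market has an equilibrium, and every equilibrium $\sigma$ of such a market satisfies
\[
c_\gamma\Bigl(\frac1k\sum_{i=1}^k\sigma_i\Bigr)\ge\rho\,c_\gamma(X)\qquad\text{for every portfolio }X.
\]
Let $R(\gamma,k,n)$ be the supremum of the guarantees of continuous plans. The plan may depend on $\gamma$, $k$ and $n$.

\begin{theorem}\label{thm:approx}
Let $k,n\ge2$. Then $R(1,k,n)=1$. For every $\gamma\ge0$ with $\gamma\ne1$,
\[
R(\gamma,k,n)=\frac1n\quad\text{if }k\ge3,\qquad\text{and}\qquad \frac1{n+1}\le R(\gamma,2,n)\le\frac1n .
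\]
\end{theorem}

\begin{proof}
The case $\gamma=1$ follows from Proposition \ref{prop:plan}, because the log-optimal return is unique. Let $\theta=1-\gamma\ne0$.

\medskip\noindent\emph{The upper bound.}
Suppose that a continuous plan guarantees $\rho$, and fix $\eta\in(0,1)$. Describe a profile by the firms' weight vectors, and let $\bar q_j$ be their average weight on asset $j$. We construct $n$-asset markets $A_0,\dots,A_n$ such that
\begin{equation}\label{eq:induct}
\text{every equilibrium of $A_m$ has }\ \bar q_j>\rho-2\eta\ \text{ for all }j\le m.
\end{equation}

The market $A_0$ is arbitrary. Given $A_m$ with $m<n$, define a market $A^p$ for $p\in(0,1)$. With probability $1-p$, returns are drawn as in $A_m$. With probability $p$, asset $m+1$ returns $L=p^{-2/\theta}$ and every other asset returns $\eta L$. For the portfolio $X_v$ with weights $v$ in this market,
\[
E[X_v^\theta]=O(1)+p^{-1}\bigl(\eta+(1-\eta)v_{m+1}\bigr)^\theta,
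\]
where the first term is bounded uniformly in $p$ and $v$. Hence, uniformly in $v$,
\begin{equation}\label{eq:ce}
p^{1/\theta}c_\gamma(X_v)\longrightarrow\eta+(1-\eta)v_{m+1}\qquad\text{as }p\to0.
\end{equation}

Consider equilibria of $A^p$ that converge, along a sequence $p\to0$, to a profile with average weights $\bar q$. The payoffs in $A^p$ differ from those in $A_m$ by at most $p$, and the latter are continuous in the weights. So the limit is an equilibrium of $A_m$, and $\bar q_j>\rho-2\eta$ for $j\le m$. The guarantee and \eqref{eq:ce} give $\eta+(1-\eta)\bar q_{m+1}\ge\rho$, so $\bar q_{m+1}>\rho-2\eta$ as well. By compactness, these $m+1$ strict inequalities hold in all equilibria of $A^p$ once $p$ is small enough. Let $A_{m+1}$ be such a market.

The market $A_n$ has an equilibrium, so \eqref{eq:induct} gives $1>n(\rho-2\eta)$. Letting $\eta\to0$ yields $\rho\le1/n$.

\medskip\noindent\emph{The lower bound for $k\ge3$.}
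Let $D$ be the set of $r\in I^k$ for which, for some $i$, all coordinates other than $i$ share a value $y$ and $r_i\le ny$. This set is closed in $I^k$, and each of its points has at most two distinct coordinates. Put $\chi(r)=\min\{1,\operatorname{dist}(r,D)\}$ and define the continuous plan
\[
f_i(r)=\frac{1-\chi(r)}{k}+\chi(r)\,\frac{\sqrt{r_i}}{\sum_j\sqrt{r_j}} .
\]

Suppose that Firm $i$ holds the average of its rivals' portfolios. By concavity of the square root, its share is at least $1/k$ in every state. In a state where the rivals' returns are not all equal, Jensen's inequality is strict. In that state $r$ also has at least three distinct coordinates, so $\chi(r)>0$ and the share exceeds $1/k$.

It follows that each firm receives exactly $1/k$ in equilibrium, and that the rivals of each firm have identical returns. Since $k\ge3$, all firms have the same return $Z$.

Against rivals that all return $Z$, a deviation to $X$ earns $1/k$ in states where $X\le nZ$, and more in the other states. Write $M=\max_jX_j$ for the statewise maximum of the assets. The profile $(Z,\dots,Z)$ is therefore an equilibrium if and only if $Z\ge M/n$ in every state. The equally weighted portfolio satisfies this inequality, so an equilibrium exists. Every portfolio is at most $M$, and $c_\gamma$ is monotone and positively homogeneous. Hence the plan guarantees $1/n$.

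\medskip\noindent\emph{The lower bound for $k=2$.}
Let $\psi(t)=\frac12\max\{0,1-n/t\}$, and define
\[
f_1(r)=\tfrac12+\psi(r_1/r_2)-\psi(r_2/r_1),\qquad f_2=1-f_1.
\]
No portfolio ever returns more than $n$ times the equally weighted one. So it is an equilibrium for both firms to hold equal weights.

In any equilibrium each firm receives $1/2$, because it can copy its rival. Let $Z$ be the return of either firm, and let the other deviate to $X=(1-\frac1n)X_j+\frac1nZ$. Then $\psi(Z/X)=0$ in every state. As the deviation is not profitable, $X\le nZ$ in every state, which means that $X_j\le(n+1)Z$. Both firms thus return at least $M/(n+1)$, and the plan guarantees $1/(n+1)$.
\end{proof}

\section{Conclusions and additional comments}\label{sec:conclusions}

Whether a bonus plan can work in all markets depends on the investor's preference and on the range of returns. Once two firms compete, adding more does not change the answer. Expected utility is necessary because an equilibrium survives when nature mixes the market with an event in which all assets have the same return. The growth restrictions are necessary because the bonus is bounded. Concave utilities of logarithmic growth remain possible because a firm can move halfway toward a rival's portfolio while keeping at least half of its own return in every state.

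Several questions remain. Theorem \ref{thm:approx} leaves a gap between $1/(n+1)$ and $1/n$ for two firms. Theorems \ref{thm:weak} and \ref{thm:approx}, unlike Theorem \ref{thm:main}, make no claim about discontinuous plans. The lower bounds in Theorem \ref{thm:approx} for $\gamma\neq1$ are proved for equilibria in which firms choose portfolios without randomizing. Finally, our firms share one market and communicate only through their returns. It would be useful to know how the characterization changes when they have different opportunities or can report on the market before they invest.

\end{document}
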